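\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Lap}{\mathcal L}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\arccot}{arccot}

\title{Minimal and mean angle spread in convex cones,\\ and the sharp $MM^*$ estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

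\begin{abstract}
We study the angle spread of an arbitrary convex cone in $\RR^n$, measured in the inner product given by its canonical barrier.
The cone over the probability simplex is shown to have the smallest minimal angle spread in every dimension, and asymptotically the smallest mean angle spread.
Both results follow from a maximum principle.
As an application, the optimal bound in the $MM^*$ estimate for convex bodies in $\RR^{n-1}$ is $2\ln n-\ln\ln n+O(1)$, and the simplex attains it up to an additive constant.
Together with a recent entropy inequality, this also yields the reverse Urysohn inequality with the constant of the simplex, up to a factor $1+O(1/\ln n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In all that follows, $n\geq 3$ and
\begin{equation}
\boxed{\text{$C$ is a closed convex cone in $\RR^n$ that has nonempty interior and contains no line.}}
\end{equation}
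The \emph{canonical barrier} of $C$ is the unique smooth convex function $F\colon\inte C\to\RR$ that satisfies $\det F''=e^{2F}$ and tends to $+\infty$ at the boundary of $C$; see \cite{CY,Fox,Hil}.
It attaches to every $x\in\inte C$ the inner product
\begin{equation}
\label{e:metric}
\boxed{\scal{\xi}{\eta}_x:=F''(x)[\xi,\eta].}
\end{equation}
Linear isomorphisms of cones preserve these inner products.
We write $\|\cdot\|_x$ for the induced norm, and we drop the subscript when the point is understood.

Fix $u\in\inte C$, and measure lengths and angles with $\scal{\cdot}{\cdot}_u$.
For a unit vector $\xi\perp u$, the line $u+\RR\xi$ meets $C$ in a segment $[a,b]$.
We call
\begin{equation}
\boxed{\vartheta(\xi):=\measuredangle(a,b)}
\end{equation}
the \emph{angle spread} in the direction $\xi$.
It is governed by the function
\begin{equation}
\sigma\colon\RR^n\to\RR\colon\xi\mapsto\min\{s\in\RR\mid su-\xi\in C\}.
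\end{equation}
Indeed, $a=u-\xi/\sigma(\xi)$, $b=u+\xi/\sigma(-\xi)$, and $\|u\|=\sqrt n$ (see Section~\ref{sec:geom}), so that
\begin{equation}
\label{e:theta}
\vartheta(\xi)=\arccot\big(\sqrt n\,\sigma(\xi)\big)+\arccot\big(\sqrt n\,\sigma(-\xi)\big).
\end{equation}

For the orthant $C=\RR^n_+$, we have $F(x)=-\sum_i\ln x_i$.
If $u$ is the uniform distribution, then \eqref{e:metric} is a multiple of the usual inner product and $[a,b]$ is a chord of the probability simplex $\Delta_n$.
Motivated by an experiment in cognitive science, Bauschke and DiBerardino \cite{BD} showed that the minimal angle spread in this case is $\arccos((n-2)/(n+2))$, which tends to $0$ as $n\to\infty$.

We ask whether \emph{any cone is narrower than the orthant}, either in its worst direction or in an average direction.
Let $G$ be a standard Gaussian vector for $\scal{\cdot}{\cdot}_u$.
In view of \eqref{e:theta}, the two problems are
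\begin{equation}
\tag{P}
\label{e:P}
\inf_{C,\,u,\,\xi}\vartheta(\xi)
\qquad\text{and}\qquad
\sup_{C,\,u}\EE\,\sigma(G).
\end{equation}
For the orthant, $\EE\,\sigma(G)$ equals
\begin{equation}
\boxed{m_n:=\EE\max\{g_1,\ldots,g_n\},}
\end{equation}
where $g,g_1,g_2,\ldots$ always denote independent standard Gaussian variables.
Here is the main result.

\begin{theorem}
\label{t:main}
There is an absolute constant $c$ such that the following hold for every $C$ and every $u\in\inte C$.
\begin{enumerate}
\item[\rm(i)] For every unit vector $\xi\perp u$,
\begin{equation}
\label{e:main1}
\vartheta(\xi)\geq\arccos\Big(\frac{n-2}{n+2}\Big).
\end{equation}
Equality holds for some $\xi$ if and only if $C$ is linearly isomorphic to a product $\RR_+^2\times C_0$.
\item[\rm(ii)] We have
\begin{equation}
\label{e:main2}
\EE\,\sigma(G)\leq m_n+\frac{c}{m_n}.
\end{equation}
Consequently, the mean of $\vartheta$ over the unit sphere of $u^\perp$ is at least $(1-o(1))\sqrt{2/\ln n}$, uniformly in $C$ and $u$. For the orthant, this mean is $(1+o(1))\sqrt{2/\ln n}$.
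\end{enumerate}
\end{theorem}

Part (ii) has consequences that involve neither cones nor barriers.
For a convex body $K\subseteq\RR^{n-1}$, let $M^*(K)$ be the mean of its support function over the unit sphere, i.e., half its mean width.
If $0\in\inte K$, set $M(K):=M^*(K^\circ)$, where $K^\circ$ is the polar body.
Let $J(K)$ be the infimum of $M(K')M^*(K')$ over all affine images $K'$ of $K$ with $0\in\inte K'$.
We regard $\Delta_n$ as a regular simplex in $\RR^{n-1}$.

\begin{theorem}
\label{t:app}
There is an absolute constant $c$ such that the following hold for every convex body $K\subseteq\RR^{n-1}$.
\begin{enumerate}
\item[\rm(i)] {\rm($MM^*$ estimate)} $J(K)\leq J(\Delta_n)+c$. Moreover, $J(\Delta_n)=2\ln n-\ln\ln n+O(1)$.
\item[\rm(ii)] {\rm(reverse Urysohn inequality)} $K$ has an affine image $K'$ with
\begin{equation}
\vol K'=\vol\Delta_n
\quad\text{and}\quad
M^*(K')\leq\Big(1+\frac{c}{\ln n}\Big)M^*(\Delta_n).
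\end{equation}
If $K$ is a simplex, then no factor smaller than $1$ is possible.
\end{enumerate}
\end{theorem}

The correct orders of magnitude in these two problems were found only recently \cite{Biz,BK,PP}.
Those works show that the simplex is extremal up to an absolute factor; see Section~\ref{sec:app}.
Theorem~\ref{t:app} shows that the factor tends to $1$.
Whether one can take $c=0$ is left open.
Theorem~\ref{t:app}(ii) uses the entropy inequality of the preprint \cite{OAI}, stated below as Fact~\ref{f:entropy}.
Theorem~\ref{t:main} and Theorem~\ref{t:app}(i) do not depend on it, nor on any of the recent work just mentioned.

The idea of the proof is to let the point $u$ move.
The quantities in \eqref{e:P} then give rise to bounded functions on the Riemannian manifold $\inte C$.
We show that their Laplacians are positive wherever they exceed the claimed bounds, and we apply a maximum principle.

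Section~\ref{sec:aux} contains an estimate for Gaussian matrices.
The differential geometry that we need is worked out in Section~\ref{sec:geom}.
Theorem~\ref{t:main}(i) is proved in Section~\ref{sec:min}.
In Section~\ref{sec:setup}, we compute the Laplacian of a smoothed version of $\EE\,\sigma(G)$, and in Section~\ref{sec:mean} we deduce Theorem~\ref{t:main}(ii).
Section~\ref{sec:app} reviews earlier work on mean widths and contains the proof of Theorem~\ref{t:app}.

We write $C^*$ for the cone of linear functionals that are nonnegative on $C$, $\preceq$ for the semidefinite order, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $s_+:=\max\{s,0\}$.

\section{An auxiliary result}
\label{sec:aux}

We begin by comparing a Gaussian matrix with $n$ scalar Gaussians.
The matrix is allowed a drift in the directions where its variance falls short of $1$.

\begin{lemma}
\label{l:matrix}
Let $A_1,\ldots,A_n$ be real symmetric $n\times n$ matrices with $Q:=\sum_kA_k^2\preceq\Id$.
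Let $\beta>0$, and set
\[
X:=\sum_kg_kA_k\quad\text{and}\quad Y:=X+\tfrac{\beta}{2}(\Id-Q).
\]
Let $\psi\in C^2(\RR)$ be such that $\psi''$ is convex, $\psi''\geq\beta\psi'$, and $\psi,\psi',\psi''$ grow at most exponentially.
Then
\[
\EE\tr\psi(Y)\leq n\,\EE\,\psi(g).
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$, set
\[
\psi_s(y):=\EE\,\psi\big(y+\sqrt{1-s}\,g\big),\qquad
Y_s:=\sqrt s\,X+\tfrac{s\beta}{2}(\Id-Q),\qquad
f(s):=\EE\tr\psi_s(Y_s).
\]
Then $\psi_s''$ is convex, $\psi_s''\geq\beta\psi_s'$, and $\partial_s\psi_s=-\frac12\psi_s''$.
The function $f$ is continuous on $[0,1]$, with $f(0)=n\,\EE\,\psi(g)$ and $f(1)=\EE\tr\psi(Y)$.
For $0<s<1$,
\begin{equation}
\label{e:fprime}
2f'(s)=\EE\Big[-\tr\psi_s''(Y_s)+\beta\tr\big(\psi_s'(Y_s)(\Id-Q)\big)+s^{-1/2}\tr\big(\psi_s'(Y_s)X\big)\Big].
\end{equation}
Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $Y_s$, and write matrices in a corresponding orthonormal eigenbasis.
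Gaussian integration by parts and the formula for the derivative of a matrix function give
\[
s^{-1/2}\,\EE\tr\big(\psi_s'(Y_s)X\big)
=\EE\sum_{k,i,j}\frac{\psi_s'(\lambda_i)-\psi_s'(\lambda_j)}{\lambda_i-\lambda_j}\,(A_k)_{ij}^2,
\]
where the quotient means $\psi_s''(\lambda_i)$ if $\lambda_i=\lambda_j$.
The quotient is the average of the convex function $\psi_s''$ between $\lambda_i$ and $\lambda_j$, so it is at most $\frac12(\psi_s''(\lambda_i)+\psi_s''(\lambda_j))$.
The sum is therefore at most $\tr(\psi_s''(Y_s)Q)$.
Hence \eqref{e:fprime} yields
\[
2f'(s)\leq-\EE\tr\big((\psi_s''-\beta\psi_s')(Y_s)\,(\Id-Q)\big)\leq0,
\]
because both factors are positive semidefinite.
\end{proof}

Let $t=t_n$ be the positive solution of
\begin{equation}
\label{e:t}
n\,e^{-t^2/2}=\sqrt{2\pi}\,t.
\end{equation}
Since $3e^{-0.32}>0.8\sqrt{2\pi}$, we have $t_n>0.8$.
By \eqref{e:t} and the classical expansion of the expected Gaussian maximum \cite[Section~28.6]{Cra},
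\begin{equation}
\label{e:mn}
t_n^2=2\ln n-\ln\ln n+O(1)
\quad\text{and}\quad
m_n=t_n+O(1/t_n).
\end{equation}

\begin{corollary}
\label{c:matrix}
In Lemma~\ref{l:matrix}, take $\beta=t/2$, and set $\Lambda:=(\lambda_{\max}(Y)-t)_+$.
Then $(\EE\Lambda^2)^{1/2}\leq3/t$.
\end{corollary}

\begin{proof}
Set $\omega(z):=\sum_{k\geq3}z_+^k/k!$ and $\psi(y):=\omega(\beta(y-t))$.
Then $\omega''(z)=(e^z-1)_+$ is convex and $\omega''(z)-\omega'(z)=z_+\geq0$, so Lemma~\ref{l:matrix} applies.
Using $\psi\geq 0$ and \eqref{e:t}, we obtain
\[
\frac{\beta^3}{6}\,\EE\Lambda^3
\leq n\,\EE\,\psi(g)
\leq t\int_0^\infty\omega(\beta r)e^{-tr}\,dr
=\sum_{k\geq3}2^{-k}=\frac14.
\]
Thus $\EE\Lambda^3\leq12/t^3$, and H\"older's inequality finishes the proof.
\end{proof}

\begin{remark}
The lemma combines known devices.
The bound on the divided difference comes from the proof of the noncommutative Khintchine inequality by integration by parts \cite{Tro2}.
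The compensator $\beta Q/2$ appears in the matrix Laplace transform method \cite{Tro1}.
Test functions with a convex second derivative were used by Eaton and by Pinelis \cite{Pin} to recover the factor $1/t$ in Gaussian tail bounds.
\end{remark}

\section{Differentiating the supporting functionals}
\label{sec:geom}

From now on, $\inte C$ carries the Riemannian metric \eqref{e:metric}.
We write $\nabla$ for its gradient and Levi-Civita connection, and $D$ for the flat connection of $\RR^n$.
The Laplacian $\Lap:=\tr\nabla^2$ acts on functions and on vector fields.
At a given point, $e_1,\ldots,e_n$ is an orthonormal basis.

We rely on two known results.
The first goes back to Calabi \cite{Cal} and to Cheng and Yau \cite{CY}; for the form used here, see Hildebrand \cite{Hil} and Fox \cite{Fox}.

\begin{fact}
\label{f:can}
The canonical barrier has the following properties.
\begin{enumerate}
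\item[\rm(i)] $F(sx)=F(x)-n\ln s$ for all $x\in\inte C$ and $s>0$.
\item[\rm(ii)] The metric \eqref{e:metric} is complete and has nonpositive Ricci curvature.
\item[\rm(iii)] The map $x\mapsto-F'(x)$ is a bijection from $\inte C$ onto $\inte C^*$. The canonical barrier of $C^*$ has Hessian $F''(x)^{-1}$ at $-F'(x)$.
\end{enumerate}
\end{fact}

\begin{fact}[Omori \cite{Omo}]
\label{f:omori}
Let $f$ be a smooth function, bounded above, on a complete connected Riemannian manifold whose sectional curvature is bounded below.
Then there are points $x_j$ with $f(x_j)\to\sup f$, $\|\nabla f(x_j)\|\leq1/j$, and $\Hess f(x_j)\preceq\Id/j$.
In particular, $\limsup_j\Lap f(x_j)\leq0$.
\end{fact}

At each $x\in\inte C$, define self-adjoint operators $A(\xi)$, $A_k$, and $Q$ by
\begin{equation}
\scal{A(\xi)\eta}{\zeta}:=-\tfrac12F'''(x)[\xi,\eta,\zeta],\qquad
A_k:=A(e_k),\qquad Q:=\sum_kA_k^2.
\end{equation}
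The symmetry of $F'''$ gives $A(\xi)\eta=A(\eta)\xi$ and $\scal{Q\xi}{\eta}=\tr(A(\xi)A(\eta))$.
The formula for the Christoffel symbols gives $\nabla_\xi=D_\xi-A(\xi)$ on vector fields.
Hence, for every smooth function $f$,
\begin{equation}
\label{e:hess}
\Hess f(\xi,\eta)=f''[\xi,\eta]+f'[A(\xi)\eta].
\end{equation}
The next identities are standard; we include the short proof.

\begin{lemma}
\label{l:A}
At every $x\in\inte C$, we have $\scal{x}{\cdot}=-F'(x)$ and $\|x\|^2=n$, as well as
\begin{equation}
\label{e:A}
\tr A(\xi)=\scal{x}{\xi},\qquad\sum_k(\nabla_{e_k}A)(e_k)=0,\qquad\Ric=Q-\Id.
\end{equation}
Moreover,
\begin{equation}
\label{e:calabi}
Q\preceq\Id\quad\text{and}\quad\|A(\xi)\|_\HS\leq\|\xi\|,
\end{equation}
and Fact~\ref{f:omori} applies to $\inte C$.
\end{lemma}

\begin{proof}
Differentiating Fact~\ref{f:can}(i) gives $F'(x)[x]=-n$, then $\scal{x}{\cdot}=-F'(x)$, and then $A(x)=\Id$.
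In particular, $\|x\|^2=n$ and $\nabla_\xi x=\xi-A(x)\xi=0$.
Differentiating $\ln\det F''=2F$ gives $\tr A(\xi)=\scal{x}{\xi}$, that is, $\sum_kA_ke_k=x$.

Let $R$ be the curvature of $\nabla$.
Since $D=\nabla+A$ is flat,
\[
R(\xi,\eta)+[A(\xi),A(\eta)]+(\nabla_\xi A)(\eta)-(\nabla_\eta A)(\xi)=0.
\]
The first two terms are skew-adjoint and the last two are self-adjoint.
Therefore $R(\xi,\eta)=-[A(\xi),A(\eta)]$, and $\nabla A$ is a totally symmetric $4$-tensor.
All its contractions thus coincide with the covariant derivative of $\tr A=\scal{x}{\cdot}$, which is zero.
Next,
\[
\Ric(\eta,\zeta)=\sum_k\scal{R(e_k,\eta)\zeta}{e_k}
=\tr\big(A(\eta)A(\zeta)\big)-\scal{A(\eta)\zeta}{x}
=\scal{(Q-\Id)\eta}{\zeta}.
\]
Now \eqref{e:calabi} follows from Fact~\ref{f:can}(ii).
It shows that $R$ is bounded.
\end{proof}

For $\ell\in C^*\smallsetminus\{0\}$, we consider the vector field $v=\nabla\ln\ell$.
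It is characterized by $\scal{v(x)}{\xi}_x=\ell(\xi)/\ell(x)$.
The values of all such fields at $x$ form the compact convex set
\begin{equation}
\label{e:V}
V(x):=\big\{v\in\RR^n\mid\scal{v}{x}_x=1\text{ and }\scal{v}{y}_x\geq0\text{ for all }y\in C\big\}.
\end{equation}
Since $su-\xi\in C$ if and only if $s\ell(u)\geq\ell(\xi)$ for all $\ell\in C^*$, we have
\begin{equation}
\label{e:support}
\sigma(\xi)=\max_{v\in V(u)}\scal{v}{\xi}.
\end{equation}
By Fact~\ref{f:can}(iii), $\scal{u}{\cdot}_u$ is positive on $C\smallsetminus\{0\}$.
Applying it to $\sigma(\xi)u-\xi$ shows that $\sigma(\xi)>0$ whenever $0\neq\xi\perp u$.
This justifies \eqref{e:theta}.

\begin{lemma}
\label{l:v}
Let $\ell\in C^*\smallsetminus\{0\}$ and $v=\nabla\ln\ell$.
Then $\|v\|\leq1$,
\begin{equation}
\label{e:v}
\nabla_\xi v=A(\xi)v-\scal{v}{\xi}v,
\quad\text{and}\quad
\Lap v=(Q-\Id)v-2\nabla_vv.
\end{equation}
\end{lemma}

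\begin{proof}
The bound is the usual Dikin ellipsoid argument.
Let $0<\|\xi\|_x<1$.
By \eqref{e:calabi}, the function $s\mapsto1/\|\xi\|_{x-s\xi}$ is $1$-Lipschitz as long as $x-s\xi\in\inte C$.
So $F(x-s\xi)$ stays bounded for $0\leq s\leq1$, whence $x-\xi\in C$ and $\scal{v}{\xi}\leq1$.
Thus $\|v\|\leq1$.

The first identity in \eqref{e:v} is \eqref{e:hess} for $f=\ln\ell$.
It gives $\operatorname{div}v=\scal{x}{v}-\|v\|^2=1-\|v\|^2$.
Differentiating it once more and using \eqref{e:A}, we find
\[
\Lap v=\sum_kA_k\nabla_{e_k}v-(\operatorname{div}v)v-\nabla_vv
=Qv-A(v)v-v+\|v\|^2v-\nabla_vv.
\]
It remains to note that $A(v)v-\|v\|^2v=\nabla_vv$.
\end{proof}

\section{Minimizing the angle spread}
\label{sec:min}

Let $\ell_1,\ell_2\in C^*\smallsetminus\{0\}$, and set
\begin{equation}
v_i:=\nabla\ln\ell_i,\qquad y:=v_1-v_2,\qquad z:=v_1+v_2.
\end{equation}

\begin{lemma}
\label{l:diam}
We have
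\begin{equation}
\label{e:bochner}
\Lap\|y\|^2=4\|\nabla y\|_\HS^2+\scal{y}{z}^2+\|y\|^2\big(\|y\|^2-2\big).
\end{equation}
Consequently, every $V(x)$ has diameter at most $\sqrt2$.
\end{lemma}

\begin{proof}
Set $S:=\nabla y$ and $B:=v_1\otimes v_1-v_2\otimes v_2=\frac12(y\otimes z+z\otimes y)$.
By \eqref{e:v}, $A(y)=S+B$; in particular, $S$ is self-adjoint.
Note that
\begin{equation}
\label{e:B}
\|B\|_\HS^2=\scal{By}{z}=\tfrac12\big(\|y\|^2\|z\|^2+\scal{y}{z}^2\big).
\end{equation}
Again by \eqref{e:v}, $\Lap y=(Q-\Id)y-\nabla_zy-\nabla_yz$.
We compute
\begin{align*}
\scal{Qy}{y}&=\|S+B\|_\HS^2=\|S\|_\HS^2+2\scal{Sy}{z}+\|B\|_\HS^2,\\
\scal{\nabla_zy}{y}&=\scal{Sy}{z},\\
\scal{\nabla_yz}{y}&=\scal{A(y)y}{z}-\scal{v_1}{y}^2-\scal{v_2}{y}^2
=\scal{Sy}{z}+\|B\|_\HS^2-\tfrac12\big(\scal{y}{z}^2+\|y\|^4\big).
\end{align*}
Hence $\scal{\Lap y}{y}=\|S\|_\HS^2-\|y\|^2+\frac12(\scal{y}{z}^2+\|y\|^4)$.
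Now \eqref{e:bochner} follows from $\Lap\|y\|^2=2\|S\|_\HS^2+2\scal{\Lap y}{y}$.

By Lemma~\ref{l:v}, $\mu:=\sup\|y\|^2$ is finite.
Fact~\ref{f:omori} and \eqref{e:bochner} give $\mu(\mu-2)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
By \eqref{e:support} and Lemma~\ref{l:diam}, $\sigma(\xi)+\sigma(-\xi)\leq\sqrt2$.
The function $\arccot$ is convex and strictly decreasing on $[0,\infty)$.
So \eqref{e:theta} gives
\[
\vartheta(\xi)\geq2\arccot\sqrt{n/2}=\arccos\Big(\frac{n-2}{n+2}\Big).
\]

If $C=\RR_+^2\times C_0$, then $F$ is the sum of $-\ln x_1-\ln x_2$ and the canonical barrier of $C_0$.
The unit vector $\xi=(u_1,-u_2,0)/\sqrt2$ is orthogonal to $u$ and satisfies $\sigma(\pm\xi)=1/\sqrt2$, so equality holds.

Conversely, suppose that equality holds.
Then we can choose $\ell_1,\ell_2$ with $\|y(u)\|^2=2$.
The function $f:=2-\|y\|^2\geq0$ vanishes at $u$ and satisfies $\Lap f\leq2f$ by \eqref{e:bochner}.
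By the strong maximum principle, $f\equiv0$.
Then \eqref{e:bochner} forces $\nabla y=0$ and $\scal{y}{z}=0$.
As $y$ is parallel, $\Ric(y,y)=0$.
Thus \eqref{e:A} and \eqref{e:B} give $2=\scal{Qy}{y}=\|B\|_\HS^2=\|z\|^2$.
It follows that $v_1,v_2$ are orthonormal at every point.

Since $\|v_i\|\equiv1$, \eqref{e:v} gives $A(v_i)v_i=v_i$.
Together with $\|A(v_i)\|_\HS\leq1$, this means $A(v_i)=v_i\otimes v_i$.
Hence $\nabla v_i=0$, and $D_\xi v_i=A(\xi)v_i=(\ell_i(\xi)/\ell_i(x))\,v_i$.
Therefore $v_i(x)=\ell_i(x)c_i$ with constant vectors $c_i$, and orthonormality gives $\ell_j(c_i)=\delta_{ij}$.
A bounded vector field on a complete manifold has a global flow.
So the maps $x\mapsto x+(e^s-1)\ell_i(x)c_i$ preserve $C$ for all $s\in\RR$.
Letting $s\to\pm\infty$, we see that $c_i\in C$, and that $x-\ell_i(x)c_i\in C$ for all $x\in C$.
Thus $C=\RR_+c_1\oplus\RR_+c_2\oplus(C\cap\ker\ell_1\cap\ker\ell_2)$.
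\end{proof}

\begin{remark}
On the projectivization of $\inte C$, a vector $\xi\perp u$ has Hilbert norm $\frac12(\sigma(\xi)+\sigma(-\xi))$ and Blaschke norm $\|\xi\|/\sqrt n$; the two agree for ellipsoids.
Benoist and Hulin \cite{BH} proved by compactness that these norms are uniformly comparable in each dimension; see also \cite{Hil2}.
Lemma~\ref{l:diam} shows that the Hilbert norm is at most $\sqrt{n/2}$ times the Blaschke norm, and the simplex shows that this constant is optimal.
\end{remark}

\section{Setting up the smoothed mean}
\label{sec:setup}

We now turn to $\EE\,\sigma(G)$.
We keep finitely many functionals in \eqref{e:support}, add the constant $t=t_n$ from \eqref{e:t} as a further competitor, and smooth the maximum as in \cite{Cha}.

Fix $\ell_1,\ldots,\ell_N\in C^*\smallsetminus\{0\}$ and $\tau\geq1$.
Set $v_i:=\nabla\ln\ell_i$ for $i\geq1$, and $v_0:=0$.
For $x\in\inte C$ and $\xi\in\RR^n$, define
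\begin{equation}
y_0:=t,\qquad y_i:=\scal{v_i(x)}{\xi}_x\;\;(i\geq1),\qquad
h:=\frac1\tau\ln\sum_{i=0}^Ne^{\tau y_i}.
\end{equation}
We abbreviate $r_i:=h-y_i\geq0$ and $p_i:=e^{-\tau r_i}$.
Then $\sum_ip_i=1$.
Because $se^{-s}\leq1$ and $s^2e^{-s}\leq1$ for $s\geq0$, we have
\begin{equation}
\label{e:small}
p_ir_i\leq1/\tau\quad\text{and}\quad p_ir_i^2\leq1/\tau^2.
\end{equation}
The gradient and the Hessian of $h$ with respect to $\xi$ are
\begin{equation}
\bar v:=\sum_ip_iv_i
\quad\text{and}\quad
H:=\tau\sum_ip_i(v_i-\bar v)\otimes(v_i-\bar v)\succeq0.
\end{equation}
Note that $\|\bar v\|\leq1$ by Lemma~\ref{l:v}.
From here on, all these quantities are evaluated at a standard Gaussian vector $\xi=G$ for $\scal{\cdot}{\cdot}_x$.
The function of interest is
\begin{equation}
\Phi\colon\inte C\to\RR\colon x\mapsto\EE\,h.
\end{equation}
In a smooth local orthonormal frame, $h$ is a smooth function of $x$ and of the coordinates of $G$, and its derivatives grow at most polynomially in $G$.
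So $\Phi$ is smooth, and we may differentiate under the expectation.
Moreover,
\begin{equation}
\label{e:bounded}
t\leq\Phi\leq t+\sqrt n+\ln(N+1)
\quad\text{and}\quad
\EE\tr H=\EE\scal{\bar v}{G}\leq\sqrt n.
\end{equation}

\begin{lemma}
\label{l:lap}
Set $X:=A(G)$, $z_i:=(y_i\Id-X)v_i$, and $\bar z:=\sum_ip_iz_i$.
Then
\begin{equation}
\label{e:lap}
\Lap\Phi=\EE\Big[\tr\big((Q-\Id)H\big)+2\sum_ip_i\scal{v_i}{z_i}+\tau\sum_ip_i\|z_i-\bar z\|^2\Big].
\end{equation}
\end{lemma}

\begin{proof}
Move $x$ along the geodesic with initial velocity $e_k$, and move $G$ by parallel transport, which preserves the standard Gaussian law.
Denote the resulting derivatives at the initial point by $\partial_k$ and $\partial_k^2$.
Then $\Lap\Phi=\EE\sum_k\partial_k^2h$, where
\[
\partial_k^2h=\sum_ip_i\,\partial_k^2y_i+\tau\sum_ip_i\Big(\partial_ky_i-\sum_jp_j\,\partial_ky_j\Big)^2.
\]
For $i\geq1$, \eqref{e:v} and the symmetry of $A$ give
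\[
\partial_ky_i=\scal{\nabla_{e_k}v_i}{G}=-\scal{e_k}{z_i}
\quad\text{and}\quad
\sum_k\partial_k^2y_i=\scal{\Lap v_i}{G}=\scal{(Q-\Id)v_i}{G}+2\scal{v_i}{z_i}.
\]
For $i=0$, these identities hold because all their terms vanish.
Finally, Gaussian integration by parts gives $\EE\scal{(Q-\Id)\bar v}{G}=\EE\tr((Q-\Id)H)$.
\end{proof}

\section{Bounding the smoothed mean}
\label{sec:mean}

The last term of \eqref{e:lap} is large when $h$ lies well above the spectrum of $X$.
Corollary~\ref{c:matrix} says that this spectrum essentially ends at $t$, and the drift allowed there absorbs the first term of \eqref{e:lap}.
The next lemma makes this precise.

\begin{lemma}
\label{l:key}
If $\tau$ is sufficiently large in terms of $n$ and $N$, then
\begin{equation}
\Lap\Phi\geq4\Big(\Phi-t-\frac{14}{t}\Big)\quad\text{on }\inte C.
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $o(1)$ denotes a quantity that tends to $0$ as $\tau\to\infty$, uniformly in $x$, for fixed $n$ and $N$.
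Set
\[
Y:=X+\tfrac t4(\Id-Q)\quad\text{and}\quad\Lambda:=(\lambda_{\max}(Y)-t)_+.
\]
By \eqref{e:calabi}, $\Lambda$ is a $1$-Lipschitz function of $G$, and Corollary~\ref{c:matrix} applies.
Thus
\begin{equation}
\label{e:Lambda}
X\preceq Y\preceq(t+\Lambda)\Id
\quad\text{and}\quad
\EE\Lambda\leq(\EE\Lambda^2)^{1/2}\leq3/t.
\end{equation}

\emph{Step 1: the middle term of \eqref{e:lap}.}
Since $y_i=h-r_i\geq t-r_i$ and $\|v_i\|\leq1$, we have
\[
\scal{v_i}{z_i}\geq(y_i-t-\Lambda)\|v_i\|^2\geq-r_i-\Lambda.
\]
By \eqref{e:small} and \eqref{e:Lambda},
\begin{equation}
\label{e:step1}
2\,\EE\sum_ip_i\scal{v_i}{z_i}\geq-\frac6t-o(1).
\end{equation}

\emph{Step 2: the other two terms.}
We start from
\[
\|z_i-\bar z\|^2\geq\frac4t\scal{z_i-\bar z}{v_i-\bar v}-\frac4{t^2}\|v_i-\bar v\|^2.
\]
Writing $z_i=(h\Id-X)v_i-r_iv_i$, we get
\[
\tau\sum_ip_i\scal{z_i-\bar z}{v_i-\bar v}
=\tr\big((h\Id-X)H\big)-\tau\sum_ip_ir_i\scal{v_i}{v_i-\bar v}.
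\]
By the Cauchy--Schwarz inequality and \eqref{e:small}, the subtracted term has absolute value at most $((N+1)\tr H/\tau)^{1/2}$.
Its expectation is $o(1)$ by \eqref{e:bounded}.
Recall that $h=t+r_0$, and set $Z:=r_0-\Lambda-1/t$.
By \eqref{e:Lambda},
\[
(Q-\Id)+\frac4t(h\Id-X)-\frac4{t^2}\Id
=\frac4t\Big(\big(h-\tfrac1t\big)\Id-Y\Big)\succeq\frac4t\,Z\,\Id.
\]
Since $H\succeq0$, it follows from \eqref{e:lap} and \eqref{e:step1} that
\begin{equation}
\label{e:step2}
\frac t4\,\Lap\Phi\geq\EE[Z\tr H]-\frac32-o(1).
\end{equation}

\emph{Step 3: integration by parts.}
As functions of $G$, $\tr H$ is the divergence of $\bar v$, and $Z$ is $2$-Lipschitz.
Since $\|\bar v\|\leq1$, Gaussian integration by parts gives
\begin{equation}
\label{e:step3}
\EE[Z\tr H]\geq\EE\big[Z\scal{\bar v}{G}\big]-2.
\end{equation}
Here
\[
\scal{\bar v}{G}=\sum_{i\geq1}p_iy_i=(1-p_0)h-\sum_{i\geq1}p_ir_i.
\]
By \eqref{e:small}, the last sum lies in $[0,N/\tau]$, and $p_0Z\leq p_0r_0\leq1/\tau$.
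Also $h>0$, and $\EE h$ and $\EE|Z|$ are bounded uniformly in $x$ and $\tau$ by \eqref{e:bounded} and \eqref{e:Lambda}.
Therefore
\begin{equation}
\label{e:step4}
\EE\big[Z\scal{\bar v}{G}\big]\geq\EE[hZ]-o(1).
\end{equation}
Finally,
\[
hZ=tr_0-t\Lambda-1+r_0\big(r_0-\Lambda-\tfrac1t\big)
\geq tr_0-t\Lambda-1-\tfrac14\big(\Lambda+\tfrac1t\big)^2.
\]
As $\EE r_0=\Phi-t$, \eqref{e:Lambda} yields $\EE[hZ]\geq t(\Phi-t)-4-4/t^2$.
Combining this with \eqref{e:step2}--\eqref{e:step4}, we arrive at
\[
\frac t4\,\Lap\Phi\geq t(\Phi-t)-\frac{15}{2}-\frac4{t^2}-o(1).
\]
Since $t>0.8$, we have $15/2+4/t^2<13.75$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Fix $\tau$ as in Lemma~\ref{l:key}.
The function $\Phi$ is bounded, so Fact~\ref{f:omori} gives $\sup\Phi\leq t+14/t$.
Because $h\geq\max_iy_i$, it follows that
\[
\EE\max_{1\leq i\leq N}\scal{v_i(u)}{G}\leq t+14/t.
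\]
Let $v_1(u),v_2(u),\ldots$ run through a dense subset of $V(u)$, and let $N\to\infty$.
By \eqref{e:support} and monotone convergence,
\begin{equation}
\EE\,\sigma(G)\leq t_n+\frac{14}{t_n}.
\end{equation}
In view of \eqref{e:mn}, this proves \eqref{e:main2}.

Now let $G'$ be the projection of $G$ onto $u^\perp$, and set
\begin{equation}
\label{e:kappa}
\kappa:=\EE\|G'\|,\quad\text{so that}\quad n-2\leq\kappa^2\leq n-1.
\end{equation}
Since $\sigma$ is positively homogeneous and $\sigma(\xi+su)=\sigma(\xi)+s$, its mean over the unit sphere of $u^\perp$ is $\EE\,\sigma(G)/\kappa$.
By \eqref{e:theta} and Jensen's inequality, the mean of $\vartheta$ is at least
\[
2\arccot\Big(\frac{\sqrt n}{\kappa}\Big(m_n+\frac c{m_n}\Big)\Big)=(1+o(1))\sqrt{2/\ln n}
\qquad(n\to\infty).
\]
For the orthant, $\sigma(G')$ and $\|G'\|$ have means $m_n$ and $\kappa$, and their variances are at most $1$ by the Gaussian Poincar\'e inequality.
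Fix $\delta\in(0,1)$.
By Chebyshev's inequality, $\sqrt n\,\sigma(\pm G')/\|G'\|\geq(1-\delta)m_n$ outside an event of probability $O(1/\ln n)$.
As $\vartheta\leq\pi$ and $\delta$ is arbitrary, the matching upper bound follows.
\end{proof}

\section{An application in convex geometry}
\label{sec:app}

Set $d:=n-1$.
For a compact convex set $K$ in a Euclidean space, write $w(K):=\EE\max_{y\in K}\scal{y}{G}$, with $G$ standard Gaussian.
This quantity is invariant under translations and does not depend on the ambient space.
For $K\subseteq\RR^d$, we have $w(K)=\kappa M^*(K)$, with $\kappa$ as in \eqref{e:kappa}.

\subsection*{The example of the simplex}

We first check that the centered regular position of the simplex is optimal in both problems.

\begin{lemma}
\label{l:simplex}
We have $J(\Delta_n)=nm_n^2/\kappa^2$.
Moreover, every simplex $S\subseteq\RR^d$ with $\vol S=\vol\Delta_n$ satisfies $w(S)\geq w(\Delta_n)=m_n$.
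\end{lemma}

\begin{proof}
Identify $\RR^d$ with the hyperplane $(1,\ldots,1)^\perp$ of $\RR^n$, with the usual inner product.
Let $f_1,\ldots,f_n$ be the projections of the standard unit vectors onto it; thus $\|f_i\|^2=d/n$.
Up to an orthogonal map, a simplex containing $0$ in its interior has the form $S=T(\Delta_n-q)$, where $T$ is positive definite on $\RR^d$ and $q\in\Delta_n$ has positive coordinates.
Its polar has the vertices $-T^{-1}f_i/q_i$.

Let $E_i$ be the event that $\scal{f_j}{G}$ is largest for $j=i$.
By symmetry, $\EE[G\,1_{E_i}]=(m_n/d)f_i$.
Set $s_i:=\scal{Tf_i}{f_i}$.
Then $\sum_is_i=\tr T$, and $\scal{T^{-1}f_i}{f_i}\geq d^2/(n^2s_i)$ by the Cauchy--Schwarz inequality.
Using the $i$th vertex on the event $E_i$, we obtain
\[
w(S)\geq\frac{m_n}{d}\sum_is_i
\quad\text{and}\quad
w(S^\circ)=w(-S^\circ)\geq\frac{m_nd}{n^2}\sum_i\frac1{s_iq_i}.
\]
H\"older's inequality gives $(\sum_is_i)(\sum_iq_i)(\sum_i1/(s_iq_i))\geq n^3$.
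Hence $w(S)w(S^\circ)\geq nm_n^2$, with equality when $T=\Id$ and $q$ is uniform.
If $\det T=1$, then $\tr T\geq d$, and so $w(S)\geq m_n$.
\end{proof}

\subsection*{Previous work}

For centrally symmetric bodies, the estimate $J(K)=O(\ln d)$ is due to Pisier, building on work of Lewis and of Figiel and Tomczak-Jaegermann; see \cite{Pis}.
Banaszczyk, Litvak, Pajor, and Szarek \cite{BLPS} showed that $J(\Delta_n)$ is of order $\ln d$.
For general bodies, Rudelson \cite{Rud} obtained $d^{1/3}$ up to logarithmic factors, and Bizeul and Klartag \cite{BK} obtained a polylogarithmic bound.
Bizeul \cite{Biz} then proved $J(K)=O(\ln d)$ in isotropic position.
His proof uses the Gaussian comparison inequalities of \cite{BK,EL}, which rest on stochastic localization, and the third-moment bound from \cite{CK,Let}.

The reverse Urysohn problem asks how large the least mean width of an affine image of given volume can be.
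The optimal order was established in \cite{Biz,BK} and, independently, by Paouris and Pathak \cite{PP}.
For $d=2$, mean width is proportional to perimeter, so the triangle is extremal by the reverse isoperimetric inequality \cite{Ball}.
The exact extremal properties of the simplex found by Barthe \cite{Bar} and Schmuckenschl\"ager \cite{Sch} normalize the John or L\"owner ellipsoid instead of the volume.

The idea of controlling a Gaussian mean through a random matrix built from a symmetric $3$-tensor is present in \cite{BK,EL}.
In our argument, Calabi's inequality \eqref{e:calabi} takes the place of the third-moment bound, and the maximum principle takes the place of stochastic localization.
The orthant has $Q=\Id$, so \eqref{e:calabi} loses nothing in the extremal case.

\subsection*{The sharp estimates}

The position we use is the set $V(u)$ from \eqref{e:V}.
To bound its volume, we need the following recent result.

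\begin{fact}[\cite{OAI}]
\label{f:entropy}
Every log-concave probability density $f$ on $\RR^n$ satisfies
\[
-\int f\ln f\geq n+\tfrac12\ln\det\operatorname{Cov}(f).
\]
\end{fact}

\begin{corollary}
\label{c:vol}
For every $x\in\inte C$, the $d$-dimensional volume of $V(x)$ with respect to $\scal{\cdot}{\cdot}_x$ is at least $\vol\Delta_n=\sqrt n/d!$.
\end{corollary}

\begin{proof}
As in \cite{Kla}, consider $U(x):=\ln\int_{C^*}e^{-\ell(x)}\,d\ell$.
The log-concave density $\ell\mapsto e^{-\ell(x)-U(x)}$ on $C^*$ has covariance $U''(x)$ and entropy $n+U(x)$.
So Fact~\ref{f:entropy} gives $\det U''\leq e^{2U}$.

Set $\rho:=U-F$.
The measure $e^{-F(x)}d\ell=(\det F''(x))^{-1/2}d\ell$ is the Lebesgue measure of the inner product dual to $\scal{\cdot}{\cdot}_x$.
Slicing $C^*$ by the hyperplanes $\ell(x)=s$ and using $\|x\|=\sqrt n$, we find
\[
e^{\rho(x)}=\frac{\vol V(x)}{\sqrt n}\int_0^\infty s^de^{-s}\,ds=\frac{\vol V(x)}{\vol\Delta_n}.
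\]
By Fact~\ref{f:can}(iii) and the first paragraph of the proof of Lemma~\ref{l:v}, $C^*$ contains the unit ball of the dual norm centered at $-F'(x)$.
On this ball, $\ell(x)\leq n+\sqrt n$.
Hence $\rho$ is bounded below.

Apply Fact~\ref{f:omori} to $-\rho$.
By \eqref{e:hess} and \eqref{e:calabi}, we obtain points $x_j$ with $\rho(x_j)\to\inf\rho$ and $U''(x_j)\succeq(1-2/j)F''(x_j)$.
Taking determinants yields $e^{2\rho(x_j)}\geq(1-2/j)^n$ for $j\geq3$.
Therefore $\inf\rho\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:app}]
Given $K\subseteq\RR^d$, set
\[
C:=\{(z,s)\in\RR^d\times\RR\mid z\cdot y+s\geq0\text{ for all }y\in K\}
\quad\text{and}\quad u:=(0,1).
\]
The functionals $\ell\in C^*$ with $\ell(u)=1$ are exactly the maps $(z,s)\mapsto z\cdot y+s$ with $y\in K$.
So $K_0:=V(u)-u/n$ is an affine image of $K$ in the $d$-dimensional Euclidean space $(u^\perp,\scal{\cdot}{\cdot}_u)$.
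By \eqref{e:support} and \eqref{e:main2},
\begin{equation}
\label{e:wK}
w(K_0)\leq m_n+c/m_n.
\end{equation}

(i): Identify $\RR^n$ with its dual by means of $\scal{\cdot}{\cdot}_u$, so that $-F'(u)$ becomes $u$.
By Fact~\ref{f:can}(iii), the cones $C$ and $C^*$ then have the same inner product \eqref{e:metric} at $u$.
The set \eqref{e:V} for the pair $(C^*,u)$ is $W:=\{y\in C\mid\scal{y}{u}=1\}$.
Applying \eqref{e:main2} to this pair gives $w(W)\leq m_n+c/m_n$.

For $z\perp u$, we have
\[
z\in K_0^\circ\;\Leftrightarrow\;\sigma(z)\leq1\;\Leftrightarrow\;u-z\in C\;\Leftrightarrow\;z\in u-nW.
\]
Thus $K_0^\circ$ is bounded, $0\in\inte K_0$, and $w(K_0^\circ)=n\,w(W)$.
With \eqref{e:wK}, \eqref{e:kappa}, and Lemma~\ref{l:simplex}, we conclude that
\[
J(K)\leq\frac n{\kappa^2}\Big(m_n+\frac c{m_n}\Big)^2=J(\Delta_n)+O(1).
\]
The expansion of $J(\Delta_n)$ follows from Lemma~\ref{l:simplex}, \eqref{e:mn}, and \eqref{e:kappa}.

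(ii): By Corollary~\ref{c:vol}, there is $\lambda\in(0,1]$ such that $K':=\lambda K_0$ has the volume of $\Delta_n$.
By \eqref{e:wK}, $w(K')\leq(1+c/m_n^2)\,w(\Delta_n)$, and $m_n^2$ is of order $\ln n$.
The statement about simplices is contained in Lemma~\ref{l:simplex}.
\end{proof}

We end with a question.
Does \eqref{e:main2} hold with $c=0$?
By the proof just given, a positive answer would make the simplex exactly extremal in both parts of Theorem~\ref{t:app}, in every dimension, as it is for the minimal angle spread.

\end{document}
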